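# How Much Regret Does a Short List Cost? A Tight Trade-off for List Replicable Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm is $(\ell,\delta)$-list replicable if, on each instance, its sequence of pulls lies in a fixed list of $\ell$ sequences with probability at least $1-\delta$. For $k$ arms and horizon $T$, Chen et al. (2025) obtained regret $\widetilde O(\sqrt{kT})$ with $\ell=2^k$, and regret $\widetilde O(k^{3/2}\sqrt T/\delta)$ with $\ell=O(k/\delta)$. They asked for the trade-off between list size and regret. We determine it for all $\ell\ge 3k\log_2k$, $T\ge k$ and $\delta\le 1/8$. The optimal regret is
$$\widetilde\Theta\left(\min\left\{k^{1/3}T^{2/3},\ \frac{k^{3/4}\sqrt T}{\min\{k,\ln \ell\}^{1/4}}\right\}\right).$$
Thus $O(k\log k)$ sequences, independently of $T$ and $\delta$, suffice for regret $\widetilde O(k^{3/4}\sqrt T)$. On long horizons, regret $\widetilde O(\sqrt{kT})$ requires $2^{\widetilde\Omega(k)}$ sequences. We also show that the smallest possible list is strictly more expensive: for small $\delta$ and large $T$, list size $k$ forces regret $\widetilde\Omega(k\sqrt T)$.

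## 1 Introduction

An adaptive experiment is hard to replicate, because noise changes the actions taken as well as the outcomes observed. Two runs of a multi-armed bandit (MAB) algorithm on one instance usually produce different *traces*, that is, different sequences of arms. Following Dixon et al. (2023), Chen et al. (2025) proposed to limit this variability by confining the trace to a short list that depends only on the instance.

Their results show that sublinear regret needs $k$ traces when $\delta$ is small, and that $2^k$ traces allow nearly minimax regret. Between these extremes, their algorithms lose a factor of at least $k$ in the regret. They also pay polynomially in $1/\delta$, or in the exponent of $T$, or with a list that grows with $T$. Their lower bound does not show that any of these losses is necessary. This leaves the question: *what is the least regret compatible with a given list size?*

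We answer it, up to logarithmic factors, for every list size from $3k\log_2 k$ upward.

## 2 Preliminaries

Throughout, $T\ge k\ge2$ and $\ell\ge2$. We write $[k]=\{1,\dots,k\}$, $x_+=\max\{x,0\}$, and
$$L=\min\{k,\ln\ell\}.$$
The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polynomials in $\log k$, $\log\log T$ and $\log(1/\delta)$.

An instance consists of $k$ reward distributions on $[0,1]$ with means $\mu_i$. Each pull returns an independent sample. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The regret of the trace $(a_1,\dots,a_T)$ is $R_T=\sum_t\Delta_{a_t}$. Algorithms know $k,T,\ell,\delta$ and may be randomized.

**Definition 2.1** (Chen et al., 2025). An algorithm is *$(\ell,\delta)$-list replicable* if every instance has a set of at most $\ell$ traces that contains the algorithm's trace with probability at least $1-\delta$.

**Definition 2.2.** An *$(\ell,\delta,R)$-algorithm* is an $(\ell,\delta)$-list replicable algorithm with $\Pr[R_T\le R]\ge1-\delta$ on every instance. Let $R^*(\ell,\delta)$ be the infimum of the $R$ for which one exists.

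## 3 Our Contributions

**Theorem 3.1.** *For $\delta\le1/8$ and $\ell\ge3k\log_2k$,*
$$R^*(\ell,\delta)=\widetilde\Theta\left(\min\left\{k^{1/3}T^{2/3},\ k^{3/4}\sqrt T/L^{1/4}\right\}\right).$$

The second term is the minimum once $T\ge k^{5/2}$.

In Section 5, we give an algorithm with regret $\widetilde O(k^{3/4+2k/\ell}\sqrt T/L^{1/4})$ for every $\ell\ge3k$.

In Section 6, we prove the lower bound of Theorem 3.1 with no hidden logarithms. For $k\le\ell\le2k$, small $\delta$ and large $T$, we also prove the bound $\widetilde\Omega(k\sqrt T/(\ell-k+1)^{1/4})$.

The table compares the results on long horizons, omitting logarithms.

| List size | Regret | Source |
|---|---|---|
| $2^k$ | at most $\sqrt{kT}$ | Chen et al. (2025), Thm. 5.1 |
| $12k/\delta$ | at most $k^{3/2}\sqrt T/\delta$ | Chen et al. (2025), Thm. 5.4 |
| $k^{O(\log\log T)}$ | at most $k^{3/2}\sqrt T$ | Chen et al. (2025), Thm. 5.11 |
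| $12k$ | at most $k^{11/12}\sqrt T$ | this paper, Thm. 5.1 |
| $3k\log_2k$ to $\mathrm{poly}(k)$ | $k^{3/4}\sqrt T$, tight | this paper, Thm. 3.1 |
| $\exp(k^a)$, fixed $0<a\le1$ | $k^{(3-a)/4}\sqrt T$, tight | this paper, Thm. 3.1 |
| $k$, with $\delta\le k^{-8}$ | at least $k\sqrt T$ | this paper, Thm. 6.2 |

The upper bound is information-theoretic. The algorithm reads a fixed finite table whose existence is proved by the probabilistic method, and we claim no bound on its running time.

## 4 Related Work

List replicability is due to Dixon et al. (2023) and Chase et al. (2023). The closest work to ours is Chen et al. (2025), whose model we use. Zhang et al. (2025) extend that model to reinforcement learning.

Chen et al. (2026) show that estimating $d$ coin biases to error $\epsilon$ with list size $\ell\in[d+1,2^d]$ takes $\widetilde\Theta(d^2/(\epsilon^2\log\ell))$ samples. This is the one-shot analogue of our trade-off. Their list constrains only the output, whereas ours constrains every pull, and calling an estimator in successive batches multiplies the list sizes. In their problem, the smallest list costs only logarithmically more than a polynomial list. Theorem 6.2 shows that bandits behave differently.

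Shared-seed replicability (Impagliazzo et al., 2022) was brought to bandits by Esfandiari et al. (2023). For that notion, Deb and Banerjee (2026) determine the worst-case dependence on $k$ of gap-dependent regret, up to logarithms. Their lower bound integrates by parts over a cube of gap vectors and uses the scores of initial segments of rewards. Both steps appear in Section 6. Our argument differs in that there is no shared seed and no dominant trace.

We use several other known tools:

- Selection by a common rejection-sampling sequence is correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007). Bun et al. (2023) apply it to replicability.
- The saving of $\sqrt k$ from squared-cosine product weights comes from Kindler et al. (2008), who build on Raz (2008). Hopkins et al. (2024) connect such rounding to replicable estimation.
- The weights in our last batch truncate the exponential mechanism (McSherry and Talwar, 2007).
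- The batch lengths follow Cesa-Bianchi et al. (2013).
- Lemma 6.3 is a form of the sub-Gaussian score bound used by Barnes et al. (2020).

## 5 Multi-Armed Bandits: Upper Bound

### 5.1 Algorithm

The algorithm eliminates arms in batches and finally commits to one arm. It selects each surviving set in a single correlated-sampling step. Every history of decisions has its own sampling sequence. When these sequences are drawn independently, the likely traces on an instance are dominated by a branching process whose size has a geometric tail. The tail is light enough that one choice of sequences works for all instances.

**Parameters.** Let $\ell\ge3k$, $B=1+\lceil\log_2\log_2T\rceil$ and $U=2400kB^2$. Set
$$\Gamma=\begin{cases}U^{-k/(\ell-k)}&\text{if }\ell<U^4,\\ L/2&\text{otherwise,}\end{cases}\qquad \gamma=\frac\Gamma B,\qquad \theta=\frac{\min\{1,\gamma\}}8,\qquad \alpha=\frac{\gamma}{400k},$$
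$$\epsilon=\theta\sqrt\alpha,\qquad M=\frac{150kB}\theta,\qquad K=k\ln M+kB+3,\qquad \Lambda=\ln\frac{10BK}\delta .$$
Note that $\alpha\le1/400$. With $n=T\sqrt\alpha/k$, define the sample sizes, confidence radii and scales
$$n_b=\lceil n^{1-2^{-b}}\rceil,\qquad r_b=\sqrt{\frac{\Lambda}{2n_b}},\qquad w_b=\frac{r_b}{\epsilon}\ \ (b<B),\qquad w_B=\frac{4r_B}\theta .$$

**Nodes and weights.** A *node* of level $b\le B$ is a chain $h=(A_1\supseteq\dots\supseteq A_b)$ of nonempty sets with $A_1=[k]$. Its set $Z_h$ of *options* consists of the subsets of $A_b$ if $b<B$, and of the arms in $A_b$ if $b=B$. Let
$$p(y)=\begin{cases}1&y\le1,\\ \cos^2(y-1)&1\le y\le1+\pi/2,\\ 0&y\ge1+\pi/2,\end{cases}\qquad \psi(y)=\Big(e^{-y}-\frac1{2k}\Big)_+ .$$
Given scaled empirical gaps $\hat y_i$, an option $z$ has weight
$$W(z)=\prod_{i\in z}p(\hat y_i)\prod_{i\in A_b\setminus z}(1-p(\hat y_i))\quad(b<B),\qquad W(z)=\psi(\hat y_z)\quad(b=B).$$

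A *table* assigns to each node $h$ a sequence $(z_j,u_j)_{j\ge1}$ in $Z_h\times(0,1]$, in which every option occurs with some $u_j\le2^{-k}$.

> **Algorithm 1.** Fix the table given by Lemma 5.4. If $n<1$, pull arm 1 throughout. Otherwise let $A_1=[k]$ and do the following for $b=1,\dots,B$, stopping after $T$ pulls in total.
>
> 1. Pull each arm of $A_b$ exactly $n_b$ times, in index order. Let $\hat\mu_i$ be its average in this batch.
> 2. Set $\hat y_i=(\max_{a\in A_b}\hat\mu_a-\hat\mu_i)/w_b$.
> 3. In the sequence of the node $(A_1,\dots,A_b)$, find the first $j$ with $u_j\le W(z_j)$.
> 4. If $b<B$, set $A_{b+1}=z_j$. If $b=B$, pull $z_j$ in all remaining rounds.

Some option always has weight at least $2^{-k}$, so only a fixed finite part of the table is ever read. The empirical leader has $\hat y_i=0$, so the empty set is never selected.

### 5.2 Analysis

**Theorem 5.1.** *For every $\ell\ge3k$ and $\delta\in(0,1)$, Algorithm 1 is $(\ell,\delta)$-list replicable. On every instance, with probability at least $1-\delta$,*
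$$R_T=\widetilde O\left(k^{3/4+2k/\ell}\sqrt T/L^{1/4}\right).$$

We derive the theorem from four lemmas, proved in Appendix A.1. In the analysis we let all $B$ batches finish, since cutting the run at time $T$ cannot increase the regret or the number of traces.

Let $E_b$ be the event that $|\hat\mu_i-\mu_i|\le r_b$ for all $i\in A_b$ in batch $b$. Given the earlier batches, Hoeffding's inequality shows that $E_b$ fails with probability at most $2ke^{-\Lambda}\le\delta/(2B)$.

**Lemma 5.2.** *Suppose $A_b$ contains an optimal arm and $E_b$ holds. If $b<B$, then $A_{b+1}$ contains that arm, and all its arms have gap at most $3w_b$. If $b=B$, the selected arm has gap at most $(1+\ln2k)w_B$.*

We next sort instances into finitely many classes. For $b<B$, let $x_{b,i}$ be $\min\{\Delta_i/w_b,3\}$ rounded down to a multiple of $\alpha$. Let $x_{B,i}$ be $\min\{\Delta_i/w_B,1+\ln2k\}$ rounded down to a multiple of $\theta/2$. The array $x$ is the *profile* of the instance.

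All coordinates of $(x_{b,i})_{b\le B}$ are nondecreasing in $\Delta_i$. This vector therefore takes at most
$$1+3(B-1)/\alpha+2(1+\ln2k)/\theta\le M$$
values, and there are at most $M^k$ profiles.

A node is *admissible* for $x$ if its last set contains an arm with $x_{B,i}=0$. In particular, it is admissible if that set contains an optimal arm. The next lemma places the random weights between two deterministic functions of comparable total mass.

**Lemma 5.3.** *Let $\eta=e^{-\gamma-\Lambda}$. For each profile $x$ and admissible node $h$ of level $b$, there are functions $0\le F^-\le F^+$ on $Z_h$, with $F^-\le1$, such that:*

1. *$0<\sum_zF^+(z)\le e^\gamma\sum_zF^-(z)$.*
2. *On any instance with profile $x$ and an optimal arm in $A_b$, conditionally on reaching $h$, every $z$ and every $u>F^+(z)$ satisfy*
$$\Pr[E_b,\ W(z)<F^-(z)]\le\eta,\qquad \Pr[E_b,\ W(z)\ge u]\le\eta\,(F^+(z)/u)^2 .$$

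Fix $x$ and an admissible node $h$, and let $J$ be the first index with $u_J\le F^-(z_J)$. The *listed options* at $h$ are the $z_j$ with $j\le J$ and $u_j\le F^+(z_j)$. The other entries before $J$ are measured by
$$\operatorname{leak}(x,h)=\sum_{j<J:\ u_j>F^+(z_j)}\big(F^+(z_j)/u_j\big)^2 .$$
An outcome $(A_1,\dots,A_B,\text{final arm})$ is *listed* if its $B$ nodes are admissible and each of its decisions is a listed option.

**Lemma 5.4.** *There is a table with the following properties for every profile $x$. At every admissible node $h$, $J$ is finite and $\operatorname{leak}(x,h)\le4e^\gamma K$. At most $\ell$ outcomes are listed.*

**Lemma 5.5.** *If $n<1$, or if $E_1,\dots,E_B$ all hold, then $R_T$ obeys the bound in Theorem 5.1.*

*Proof of Theorem 5.1.* If $n<1$ there is only one trace, so assume $n\ge1$. An outcome determines the trace. We take the traces of the listed outcomes as the list.

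Suppose the run reaches a node $h$ of level $b$ with an optimal arm in $A_b$. An unlisted decision requires either that entry $J$ be rejected, or that an entry $j<J$ with $u_j>F^+(z_j)$ be accepted. By Lemmas 5.3 and 5.4, the probability that this happens together with $E_b$ is at most
$$\eta\,(1+\operatorname{leak}(x,h))\le5Ke^{-\Lambda}=\delta/(2B).$$
Hence, with conditional probability at least $1-\delta/B$, the event $E_b$ holds and the decision is listed. In that case Lemma 5.2 keeps an optimal arm for the next batch.

Summing over the batches, with probability at least $1-\delta$ the outcome is listed and all $E_b$ hold. Lemma 5.5 then bounds the regret. ∎

**Upper bound of Theorem 3.1.** If $\ell\ge3k\log_2k$, then $k^{2k/\ell}\le2$, which gives the second term. For the first term, pull each arm $\lceil(T/k)^{2/3}\rceil$ times and commit to the empirical leader. This produces at most $k$ traces and, by Hoeffding's inequality, regret $\widetilde O(k^{1/3}T^{2/3})$.

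## 6 Multi-Armed Bandits: Lower Bound

**Theorem 6.1.** *For all $\ell\ge2$ and $\delta\le1/8$,*
$$R^*(\ell,\delta)\ge2^{-14}\min\left\{k^{1/3}T^{2/3},\ k^{3/4}\sqrt T/L^{1/4}\right\}.$$

This is the lower bound of Theorem 3.1. On long horizons, it shows that regret $A\sqrt{kT}$ requires $\ln\ell=\Omega(k/A^4)$.

**Theorem 6.2.** *There are absolute constants $c,C>0$ such that, for $k\le\ell\le2k$, $\delta\le k^{-8}$ and $T\ge k^C$,*
$$R^*(\ell,\delta)\ge\frac{c\,k\sqrt T}{(\ell-k+1)^{1/4}\sqrt{\ln k}} .$$

Both proofs use Bernoulli arms with $\mu\in[1/4,3/4]^k$. We draw the algorithm's seed and $T$ rewards per arm in advance, and let the $t$-th pull of an arm reveal its $t$-th reward. Write $P_\mu$ for the resulting law, $\partial_v=\langle v,\nabla_\mu\rangle$, and $\varphi(x)=x\sqrt{\ln(1/x)}$ with $\varphi(0)=0$.

An event is *$N$-local* on a set of arms if it depends on those arms only through their first $\lfloor N\rfloor$ rewards. It may depend arbitrarily on the seed and the other arms.

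**Lemma 6.3.** *If $E$ is $N$-local on the support of $v$, then*
$$|\partial_vP_\mu(E)|\le4\|v\|_2\sqrt N\,\varphi(P_\mu(E)).$$
*If also $P_\mu(E)>0$ and $\mu+v\in[1/4,3/4]^k$, then*
$$\Big|\sqrt{\ln(1/P_{\mu+v}(E))}-\sqrt{\ln(1/P_\mu(E))}\Big|\le2\|v\|_2\sqrt N .$$

**The hard instances.** Given $R>0$, $1\le s<k$ and $0<N\le T/2$, put
$$\lambda=3R/T,\qquad \sigma=64R/(sN),$$
and suppose that both are at most $1/4$. Arm $k$ has mean $1/2$. Arms $s+1,\dots,k-1$ have fixed means in $[1/4,1/2]$. The means of the *test arms* $1,\dots,s$ range over the cube $Q=[1/2-\sigma,1/2]^s$.

Let $Q_i$ be the facet $\mu_i=1/2$, and let $\operatorname{avg}$ denote a uniform average. Let $D$ be the set of test arms pulled at most $N$ times. The event $\{D=z\}$ is $N$-local on $z$: to decide it, simulate the run and reject as soon as an arm of $z$ is about to exceed $N$ pulls. Similarly, $\{i\in D\}$ is $N$-local on $\{i\}$.

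**Lemma 6.4.**

1. *For $\mu\in Q_i$, on the instance $\mu+\lambda e_i$ the event $i\in D$ implies $R_T>R$.*
2. *There is a function $d\le s$ on $Q$, with average $3s/4$, such that on each $\mu\in Q$ the event $R_T\le R$ implies $|D|\ge d(\mu)$.*
3. *There are vectors $v_z=v_z(\mu)$, supported on $z$ and of norm at most $\sigma\sqrt s$, such that all Lipschitz functions $(g_z)_{z\subseteq[s]}$ on $Q$ satisfy*
$$\operatorname*{avg}_Q\sum_z|z|g_z\le\sum_{i=1}^s\operatorname*{avg}_{Q_i}\sum_{z\ni i}g_z+\operatorname*{avg}_Q\sum_z|\partial_{v_z}g_z| .$$

These lemmas are proved in Appendix A.2. Low regret makes arm $i$ unlikely to be in $D$ on $Q_i$, and it makes $D$ large inside $Q$. The law of $D$ must therefore change quickly with $\mu$, and a short list prevents this.

*Proof of Theorem 6.1.* Let $R_0$ be the minimum in the statement, so that $\sqrt{kT}\le R_0\le T$. Suppose there is an $(\ell,\delta,R)$-algorithm with $R=2^{-14}R_0$. Take $s=k-1$ and $N=T^2/R_0^2\le T/2$. Then $\lambda\le1/4$, and $\sigma=2^{-8}R_0^3/(sT^2)\le2^{-8}k/s\le1/4$.

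Let $\ell'=\min\{\ell,2^k\}$, and define
$$f_z(\mu)=P_\mu(D=z),\qquad g_z=\Big(f_z-\frac1{8\ell'}\Big)_+ .$$
We bound the three terms of Lemma 6.4(3).

*Left side.* At each $\mu$, at most $\ell'$ values of $D$ together carry probability at least $1-\delta$. Hence $\sum_z(f_z-g_z)\le\delta+1/8\le1/4$. By Lemma 6.4(2), $\sum_z|z|f_z\ge d(\mu)-s/8$. The left side is therefore at least $3s/4-s/8-s/4=3s/8$.

*Facets.* For $\mu\in Q_i$, Lemma 6.4(1) gives $P_{\mu+\lambda e_i}(i\in D)\le1/8$. Since $2\lambda\sqrt N=6\cdot2^{-14}<\sqrt{\ln8}-\sqrt{\ln4}$, Lemma 6.3 gives $P_\mu(i\in D)\le1/4$. The facet terms sum to at most $s/4$.

*Derivatives.* Almost everywhere, $\nabla g_z=\mathbf 1\{f_z>1/(8\ell')\}\nabla f_z$. As $\ln(8\ell')\le4L$, Lemma 6.3 gives $\sum_z|\partial_{v_z}g_z|\le8\sigma\sqrt{sNL}$.

Together these give $s/8\le8\sigma\sqrt{sNL}$, that is,
$$s^{3/2}\le\frac{4096R\sqrt L}{\sqrt N}=\frac{R_0^2\sqrt L}{4T}\le\frac{k^{3/2}}4 .$$
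This contradicts $s\ge k/2$. ∎

Theorem 6.2 is proved in Appendix A.3. The idea is to use the non-test arms to force $k-s$ different openings of the trace. These use up most of the list, so few of them can split again. Yet every opening still has to handle the test arms.

## 7 Conclusion

For $\ell\ge3k\log_2k$ and long horizons, list replicability multiplies the minimax regret by $(k/L)^{1/4}$, up to logarithms. For every $\ell=\omega(k)$, our bounds agree within a further factor $k^{o(1)}$.

Two questions remain open. For $\ell=O(k)$ a polynomial gap in $k$ persists, and we do not know whether Theorem 6.2 is tight. We also do not know whether a polynomial-time algorithm attains the trade-off.

## A Appendix

### A.1 Proofs of Section 5

*Proof of Lemma 5.2.* The hypotheses give $|\max_a\hat\mu_a-\mu^*|\le r_b$. Hence
$$|\hat y_i-\Delta_i/w_b|\le2r_b/w_b\le1/16.\tag{1}$$
The selected option has positive weight. For $b<B$, it therefore contains every arm with $\hat y_i\le1$ and no arm with $\hat y_i\ge1+\pi/2$. For $b=B$, the selected arm has $\hat y_i<\ln2k$. The claims follow from (1). ∎

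*Proof of Lemma 5.3.* Write $x_i=x_{b,i}$. The index $i$ ranges over $A_b$.

**Case $b=B$.** Set $F^\pm(i)=\psi(x_i\mp\theta)$. Assume $E_B$. If $\Delta_i/w_B\le1+\ln2k$, then $|\hat y_i-x_i|\le2r_B/w_B+\theta/2=\theta$. Otherwise $W(i)=F^\pm(i)=0$. Thus $F^-\le W\le F^+$, which proves part 2.

Admissibility gives $\sum F^-\ge e^{-1/8}-1/4\ge1/2$. Therefore $\sum_ie^{-x_i-\theta}\le\sum F^-+1/2\le2\sum F^-$, and
$$\sum F^+-\sum F^-\le(e^{2\theta}-1)\sum_ie^{-x_i-\theta}\le2(e^{2\theta}-1)\sum F^- .$$
Part 1 follows because $2e^{2\theta}-1\le e^{4\theta}\le e^\gamma$.

**Case $b<B$.** Fix an option $z$. Let $q_i$ and $q_i'$ be the value and derivative at $x_i$ of $p$ if $i\in z$, and of $1-p$ otherwise. Both functions are 1-Lipschitz and have 2-Lipschitz derivatives, and $q_i'^2\le4q_i$. Put $c_i=q_i'/(q_i+4\alpha)$. Then
$$(q_i+4\alpha)c_i^2\le4,\qquad |c_i|\le\frac1{2\sqrt\alpha}.\tag{2}$$
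Define the following functions of $z$:
$$\omega^+=\prod_i(q_i+4\alpha),\qquad \omega^-=\prod_i(q_i-13\alpha)_+,\qquad S=\sum_ic_i,\qquad V=\sum_ic_i^2,$$
$$F^\pm=\omega^\pm\exp\big(\pm(\alpha V+\epsilon|S|+\gamma/8)\big).$$

*Step 1: one factor.* Write $\hat y_i=\Delta_i/w_b+\xi_i$ with $\xi_i=\zeta_i+\zeta_0$, where
$$\zeta_i=(\mu_i-\hat\mu_i)/w_b,\qquad \zeta_0=(\max_a\hat\mu_a-\mu^*)/w_b .$$
On $E_b$ we have $|\zeta_i|,|\zeta_0|\le\epsilon$, so $|\xi_i|\le\sqrt\alpha\le1/20$.

Let $\hat q_i$ be the $i$-th factor of $W(z)$. Capping $\Delta_i/w_b$ at 3 does not change $\hat q_i$, since $p$ is constant beyond $2.6$. Rounding changes it by at most $\alpha$, and the Taylor remainder is at most $\xi_i^2\le\alpha$. Hence $|\hat q_i-q_i-q_i'\xi_i|\le2\alpha$. This gives
$$\hat q_i\le(q_i+4\alpha)(1+c_i\xi_i)\le(q_i+4\alpha)e^{c_i\xi_i}.$$
For the other direction, use (2), $|c_i\xi_i|\le1/2$, and $e^y\le1+y+y^2$ for $|y|\le1$:
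$$(q_i-13\alpha)e^{c_i\xi_i}\le q_i+4\alpha+q_i'\xi_i+4\xi_i^2-17\alpha e^{-1/2}\le q_i+q_i'\xi_i-2\alpha\le\hat q_i .$$
Let $X=\sum_ic_i\zeta_i$. Multiplying over $i$ shows that, on $E_b$,
$$\omega^-e^{X-\epsilon|S|}\le W(z)\le\omega^+e^{X+\epsilon|S|}.\tag{3}$$

*Step 2: tails.* Let $t=8(\gamma+\Lambda)/\gamma$, so that $2\le t\le2\Lambda/\theta$. Given the earlier batches, the $\zeta_i$ with $i\in A_b$ are independent and centered. Hoeffding's lemma gives
$$\mathbb Ee^{\pm tX}\le\exp\Big(\frac{t^2V}{8n_bw_b^2}\Big)=\exp\Big(\frac{t^2\epsilon^2V}{4\Lambda}\Big)\le e^{t\alpha V}.$$
By Markov's inequality, for $y\ge0$,
$$\Pr[\pm X\ge\alpha V+\gamma/8+y]\le e^{-t\gamma/8-ty}\le\eta e^{-2y}.$$
Part 2 follows from (3), taking $y=0$ for the lower tail and $y=\ln(u/F^+(z))$ for the upper tail.

*Step 3: total mass.* Let $|\kappa|\le\sqrt\alpha$. By (2), $|\alpha c_i^2+\kappa c_i|\le\frac32\sqrt\alpha|c_i|\le1$, so
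$$(q_i+4\alpha)e^{\alpha c_i^2+\kappa c_i}\le(q_i+4\alpha)\big(1+\kappa c_i+\tfrac{13}4\alpha c_i^2\big)\le q_i+\kappa q_i'+17\alpha .$$
Over the two choices $i\in z$ and $i\notin z$, the $q_i$ sum to 1 and the $q_i'$ sum to 0. Therefore
$$\sum_z\omega^+e^{\alpha V+\kappa S}\le e^{34k\alpha}.$$
Apply this with $\kappa=0$ and $\kappa=\pm\sqrt\alpha$. Since $\epsilon=\theta\sqrt\alpha$, Hölder's inequality gives
$$\sum_zF^+\le e^{\gamma/8}\Big(\sum_z\omega^+e^{\alpha V}\Big)^{1-\theta}\Big(\sum_z\omega^+e^{\alpha V+\sqrt\alpha|S|}\Big)^{\theta}\le2^\theta e^{\gamma/8+34k\alpha}\le e^{0.3\gamma}.$$
Also $\sum_z\omega^-\ge(1-26\alpha)^k\ge e^{-52k\alpha}=e^{-0.13\gamma}$. As $\omega^-\le\sqrt{F^-F^+}$, Cauchy–Schwarz yields
$$\frac{\sum F^+}{\sum F^-}\le\frac{(\sum F^+)^2}{(\sum\omega^-)^2}\le e^{0.86\gamma}.$$
This proves part 1. ∎

*Proof of Lemma 5.4.* Draw all entries at all nodes independently and uniformly. Almost surely the result is a table and every $J$ is finite.

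**The number of listed outcomes.** Fix a profile. At an admissible node, the number of indices $j\le J$ with $u_j\le F^+(z_j)$ is geometric on $\{1,2,\dots\}$. Its success probability is
$$\frac{\sum F^-}{\sum\min\{1,F^+\}}\ge e^{-\gamma}.$$
Different nodes have independent sequences. The number of listed outcomes is therefore stochastically dominated by generation $B$ of a branching process with $\mathrm{Geom}(e^{-\gamma})$ offspring.

A sum of $\mathrm{Geom}(a)$ many independent $\mathrm{Geom}(a')$ variables is $\mathrm{Geom}(aa')$, so that generation has law $\mathrm{Geom}(e^{-\Gamma})$. The probability that some profile has more than $\ell$ listed outcomes is thus at most $M^k(1-e^{-\Gamma})^\ell$.

- If $\ell<U^4$, then $M=U/(2\Gamma)$. The bound is at most $M^k\Gamma^\ell=2^{-k}U^k\Gamma^{\ell-k}=2^{-k}$.
- If $\ell\ge U^4$, then $1\le\Gamma\le\frac12\ln\ell$ and $M\le U/2$. The bound is at most $(U/2)^ke^{-\sqrt\ell}\le(U/2)^ke^{-U^2}\le2^{-k}$.

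**The leak.** Fix $x$ and $h$, and let $\nu^\pm=\sum F^\pm/|Z_h|$. An entry *stops* the sequence if $u_j\le F^-(z_j)$, which has probability $\nu^-$. The variable
$$Y_j=(F^+(z_j)/u_j)^2\,\mathbf 1\{u_j>F^+(z_j)\}$$
lies in $[0,1]$. Its mean is at most $\nu^+$, because $\int_F^\infty F^2u^{-2}\,du=F$. For $t=e^{-\gamma}/4$,
$$\mathbb E\big[e^{tY_j}\mathbf 1\{\text{entry }j\text{ does not stop}\}\big]\le1-\nu^-+2t\nu^+\le1-\nu^-/2 .$$
Summing over the value of $J$ gives
$$\mathbb Ee^{t\operatorname{leak}(x,h)}\le\sum_{j\ge0}\nu^-(1-\nu^-/2)^j=2 .$$
Hence $\Pr[\operatorname{leak}(x,h)>4e^\gamma K]\le2e^{-K}$. There are at most $M^k2^{kB}$ pairs $(x,h)$, so some leak is too large with probability at most $2e^{-3}$.

Since $2^{-k}+2e^{-3}<1$, the required table exists. ∎

*Proof of Lemma 5.5.* If $n<1$, then $R_T\le T\le\sqrt{kT}\,\alpha^{-1/4}$. Otherwise $1\le n\le T$, and
$$n_1\le2\sqrt n,\qquad n_{b+1}\le2\sqrt{n\,n_b},\qquad n_B\ge n/2 .$$
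Lemma 5.2 then gives
$$R_T\le kn_1+\sum_{b<B}3kn_{b+1}w_b+T(1+\ln2k)w_B=O\left(\frac{\sqrt\Lambda}\theta\Big(\frac{Bk\sqrt n}{\sqrt\alpha}+\frac{T\ln k}{\sqrt n}\Big)\right).$$
Substituting $n$, $\alpha$ and $\theta$, in both cases
$$R_T=O\left((B+\ln k)\sqrt\Lambda\cdot\frac{k^{3/4}\sqrt T}{\gamma^{1/4}\min\{1,\gamma\}}\right).$$
Since $\ell\ge3k$, we have $M\le U^{3/2}$, and so $\Lambda=O(\ln(kB/\delta))$.

If $\ell\ge U^4$, the denominator is at least $(L/2)^{1/4}B^{-5/4}$. If $\ell<U^4$, its reciprocal is
$$B^{5/4}U^{5k/(4(\ell-k))}\le B^{5/4}U^{2k/\ell}=O(B^3k^{2k/\ell}),$$
and $L\le4\ln U=\widetilde O(1)$. The claimed bound follows in each case. ∎

### A.2 Proofs of Section 6

*Proof of Lemma 6.3.* Let $X_{i,t}$ be the $t$-th reward of arm $i$. Differentiating the product likelihood and using locality gives $\partial_vP_\mu(E)=\mathbb E[\mathbf 1_EY]$, where
$$Y=\sum_iv_i\sum_{t\le N}\frac{X_{i,t}-\mu_i}{\mu_i(1-\mu_i)} .$$
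Since $\mu_i(1-\mu_i)\ge3/16$, Hoeffding's lemma gives $\mathbb Ee^{yY}\le e^{4y^2N\|v\|_2^2}$ for all real $y$. If $P_\mu(E)>0$, Jensen's inequality gives
$$P_\mu(E)\,e^{y\,\mathbb E[Y\mid E]}\le e^{4y^2N\|v\|_2^2}.$$
Optimizing $y$ yields $|\mathbb E[Y\mid E]|\le4\|v\|_2\sqrt{N\ln(1/P_\mu(E))}$, which is the first claim.

The laws $P_\mu$ have the same null sets. So $P_\mu(E)$ is identically 0, identically 1, or always strictly between. In the last case, the chain rule gives $|\partial_v\sqrt{\ln(1/P_\mu(E))}|\le2\|v\|_2\sqrt N$. Integrating along the segment proves the second claim. ∎

*Proof of Lemma 6.4.* (1) All arms other than $i$ have gap at least $\lambda$. If $i\in D$, they receive at least $T/2$ pulls, so $R_T\ge3R/2$.

(2) Each test arm outside $D$ with gap at least $\sigma/8$ costs more than $N\sigma/8=8R/s$. If $R_T\le R$, there are at most $s/8$ such arms. Take $d(\mu)=7s/8-|\{i\le s:\Delta_i<\sigma/8\}|$.

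(3) Let $v_z$ have coordinate $\mu_i-1/2+\sigma$ for $i\in z$, and 0 elsewhere. Integration by parts in $\mu_i$ gives
$$\operatorname*{avg}_Qg_z=\operatorname*{avg}_{Q_i}g_z-\operatorname*{avg}_Q\big[(\mu_i-1/2+\sigma)\,\partial_ig_z\big].$$
Sum over $i\in z$ and then over $z$. ∎

### A.3 Proof of Theorem 6.2

We use the following classical result.

**Theorem A.1** (Lebesgue covering theorem; Hurewicz and Wallman, 1941, Ch. IV). *If finitely many closed sets cover a $d$-dimensional cube and none meets two opposite facets, then some point lies in $d+1$ of the sets.*

Both guarantees of an $(\ell,\delta,R)$-algorithm weaken as $\delta$ grows, so we may take $\delta=k^{-8}$. Fix such an algorithm. We may assume $0<R\le\bar R:=k\sqrt T$, since otherwise the bound holds. Put
$$m=\ell-k+1,\qquad s=\min\{m,\lfloor k/2\rfloor\},\qquad N=\frac T{2s^{3/2}},\qquad T_0=\lceil T^{7/8}\rceil,\qquad \lambda_0=\frac{3\bar R}{T_0}.$$
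Then $m/4\le s\le m$, and $\lambda\le\sigma=128\sqrt s\,R/T\le128k^{3/2}/\sqrt T$. For a large enough absolute constant $C$, the assumption $T\ge k^C$ ensures
$$\sigma,\lambda_0\le\frac14,\qquad \lambda_0\sqrt{\bar R}\le\frac18,\qquad T_0\le\frac N{k^2},\qquad \sigma\sqrt{sT_0\ln4k}\le\frac1{10}.\tag{4}$$
An *opening* is a sequence $\beta\in[k]^{T_0}$. We identify it with the event that the trace begins with $\beta$.

**Step 1: many openings.** Give the test arms and arm $k$ mean $1/2$. Let the other means range over $[1/4,1/2]^{k-1-s}$. Since $\ell\le2k$, the closed sets $\{\mu:P_\mu(\beta)\ge1/(4k)\}$ cover this cube. We claim that none meets two opposite facets.

Suppose the set of $\beta$ meets the facet $\mu_i=1/4$. Since $1/(4k)>\delta$, the regret guarantee implies that $\beta$ pulls arm $i$ at most $4\bar R\le T_0/2$ times. In particular, $\beta$ is $4\bar R$-local on $\{i\}$.

Suppose the set also contains a point $\mu$ with $\mu_i=1/2$. On $\mu+\lambda_0e_i$, the opening $\beta$ has regret at least $\lambda_0T_0/2>\bar R$, so its probability is at most $k^{-8}$. Lemma 6.3 and (4) then give
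$$\sqrt{8\ln k}-\sqrt{\ln4k}\le4\lambda_0\sqrt{\bar R}\le1/2 ,$$
which is false for $k\ge2$. This proves the claim.

By Theorem A.1, there are an instance $\mu^0$ and a set $\mathcal B$ of $k-s$ openings with $p_\beta:=P_{\mu^0}(\beta)\ge1/(4k)$ for all $\beta\in\mathcal B$.

Fix the non-test means as in $\mu^0$. Call $\mu$ *nearby* if its test means are within $\sigma$ of $1/2$. Openings are $T_0$-local on all arms. By Lemma 6.3 and (4), $\sqrt{\ln(1/P_\mu(\beta))}$ differs from its value at $\mu^0$ by at most $1/(5\sqrt{\ln4k})$. Hence, for nearby $\mu$ and $\beta\in\mathcal B$,
$$p_\beta/2\le P_\mu(\beta)\le2p_\beta .$$
Define the measure
$$\bar P_\mu(E)=\frac1{k-s}\sum_{\beta\in\mathcal B}\frac{P_\mu(\beta\cap E)}{p_\beta}.$$
Its total mass is at least $1/2$. Openings are disjoint events and $k-s\ge k/2$, so $\bar P_\mu\le8P_\mu$. In particular, $\bar P_\mu(R_T>R)\le1/32$.

**Step 2: few openings split.**

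**Claim A.2.** *Let $(E_z)$ be at most $2^s$ disjoint sets of traces. Suppose $\|v_z\|_2\le1$ and $E_z$ is $N$-local on the support of $v_z$. Then, for nearby $\mu$ and an absolute constant $C_1$,*
$$\sum_z|\partial_{v_z}\bar P_\mu(E_z)|\le G:=C_1\frac mk\sqrt{N\ln k}.$$

*Proof.* Fix $\mu$, and call a trace *heavy* if its probability exceeds $\delta$. Every heavy trace is in the list, so there are at most $\ell$ of them. The other traces have total probability at most $(\ell+1)\delta\le k^{-5}<1/(8k)$. Hence each $\beta\in\mathcal B$ has a heavy extension.

Say that $\beta$ *splits* if it has at least two heavy extensions. At most $\ell-(k-s)\le2m$ openings in $\mathcal B$ split.

Fix $\beta\in\mathcal B$. Since $T_0\le N$, both the *cell* $\beta\cap E_z$ and the event $\beta\setminus E_z$ are $N$-local on the support of $v_z$. Let $y_z=P_\mu(\beta\cap E_z)$. A cell containing a heavy trace has $\varphi(y_z)\le y_z\sqrt{8\ln k}$. For the remaining cells, Cauchy–Schwarz and the entropy bound $\sum y_z\ln(1/y_z)\le\ln(2^s+1)\le k$ give
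$$\sum\varphi(y_z)\le\sqrt{k^{-5}\cdot k}=k^{-2}.$$
Thus, by Lemma 6.3, every $\beta\in\mathcal B$ satisfies
$$\frac1{p_\beta}\sum_z|\partial_{v_z}P_\mu(\beta\cap E_z)|\le4\sqrt N\Big(\frac4k+2\sqrt{8\ln k}\Big)=O(\sqrt{N\ln k}).$$

If $\beta$ does not split, at most one cell contains a heavy trace. For that cell, write $P_\mu(\beta\cap E_z)=P_\mu(\beta)-P_\mu(\beta\setminus E_z)$. The first event on the right is $T_0$-local. The second contains no heavy trace, so $\varphi$ of its probability is at most $k^{-2}$. Lemma 6.3 and (4) now give
$$\frac1{p_\beta}\sum_z|\partial_{v_z}P_\mu(\beta\cap E_z)|\le\frac{32\sqrt N}k+8\sqrt{8T_0\ln k}=O\Big(\frac{\sqrt{N\ln k}}k\Big).$$
The fraction of $\mathcal B$ that splits is at most $4m/k$. Averaging over $\beta$ proves the claim. ∎

**Step 3: integration.** Apply Lemma 6.4(3) to $g_z(\mu)=\bar P_\mu(D=z)$.

- By Lemma 6.4(2), the left side is at least $(\frac12-\frac1{32})\frac{3s}4\ge s/3$.
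- For $\mu\in Q_i$, Lemma 6.4(1) gives $\bar P_{\mu+\lambda e_i}(i\in D)\le1/32$. Applying Claim A.2 to the single event $\{i\in D\}$ along the segment gives $\bar P_\mu(i\in D)\le1/32+\lambda G$.
- By Claim A.2, the derivative term is at most $\sigma\sqrt s\,G$.

Dividing by $s$, we obtain
$$\frac14\le G\Big(\lambda+\frac\sigma{\sqrt s}\Big)=\frac{131\,GR}T .$$
Finally, substitute $G$ and $N$, and use $s\ge m/4$:
$$R\ge\frac T{524\,G}=\Omega\left(\frac{k\,s^{3/4}\sqrt T}{m\sqrt{\ln k}}\right)=\Omega\left(\frac{k\sqrt T}{m^{1/4}\sqrt{\ln k}}\right).\qquad∎$$
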